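# Capacity of the noisy Tempotron and the role of strong synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noiseless Tempotron has been predicted to store $\ln\ln K/(2\ln 2)$ random spike patterns per synapse, where $K$ is the stimulus duration. We determine how much of this capacity survives noise. We work in discrete time, with Poisson inputs, additive Gaussian noise of relative size $\sigma$ and a fixed tolerated error rate, and we let the number of synapses diverge before $K$. If every synapse is individually weak, the capacity vanishes as $1/\ln K$. We find the exact constant and prove that no time-invariant spiking mechanism with short memory improves it. Strong synapses prevent this collapse. For the discrete Tempotron the required amplitude has a sharp threshold, at $\sigma\sqrt{2\ln\ln K}$ standard deviations of the input. With strong synapses, long stimuli and $\sigma\to0$, this neuron attains to leading order an upper bound that holds for every decoder of its summed input.

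---

A neuron can report the category of a spike pattern by firing at least once or by staying silent. The Tempotron of Gütig and Sompolinsky [1] is the basic model of this computation. Rubin, Monasson and Sompolinsky [2] studied it with extreme value theory and the replica method. For stimuli lasting $K$ neuronal time constants, they predicted a capacity of

$$\alpha_c\simeq\frac{\ln\ln K}{2\ln 2}\tag{1}$$

random patterns per synapse. The growth comes from sensitivity: two weight vectors give nearly independent decisions unless their overlap is within $O(1/\ln K)$ of one. They observed similar sensitivity in simulations of Hodgkin–Huxley neurons. Their theory treats the potential as Gaussian and each presentation of a pattern as identical.

Later work treated binary synapses [3] and learning with margins [4]. Noise robustness has been linked to the balance of excitation and inhibition [5]. On the rigorous side, Montanari and Zhou [6] bounded the distributions that can be obtained by projecting Gaussian data. To our knowledge, the dependence of the noisy Tempotron's capacity on $K$ has not been determined.

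This Letter asks how far the capacity can be pushed when the input varies from trial to trial. We optimize over the spike generation mechanism and over the sizes of the synapses. For weak synapses, no short-memory mechanism improves on a threshold to leading order. The sizes of the synapses, which are invisible in the Gaussian description, decide whether any capacity remains at large $K$.

We divide time into $K$ bins. There are $N$ afferents and $P$ patterns, with $P/N\to\alpha$. The spike counts $n^\mu_{\ell i}$ of afferent $i$ in bin $\ell$ of pattern $\mu$ are independent Poisson variables of mean $1/K$. The labels $y^\mu=\pm1$ (target or null) are independent and unbiased. The centered input is

$$U^\mu_\ell=\sum_{i=1}^N\omega_i\Big(n^\mu_{\ell i}-\frac1K\Big),\qquad \sum_i\omega_i^2=K .\tag{2}$$

Thus $\omega_i$ is the effect of one spike, in units of the standard deviation of the input. On each trial the neuron receives $W=U^\mu+\sigma\xi$, where $\xi$ is a fresh standard Gaussian vector in $\mathbb R^K$.

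A *decoder* is a Borel set $D\subset\mathbb R^K$, and it answers $+1$ when $W\in D$. It is a *spiking mechanism with memory $m$* if, for some Borel set $A\subset\mathbb R^m$, it answers $+1$ exactly when

$$(W_{\ell-m+1},\dots,W_\ell)\in A\quad\text{for some }\ell\in\{m,\dots,K\}.$$

The set $A$ can encode arbitrary nonlinear dynamics within the window. The Tempotron with kernel $u\in\mathbb R^m$ has $A=\{x:u\cdot x>\theta\}$. The *discrete Tempotron* has $m=1$ and $u=1$.

The error $\mathcal E$ is the probability of a wrong answer, averaged over the $P$ patterns. Fix $\sigma>0$ and $\delta\in(0,1/2)$. The capacity $\alpha_c$ of a class of neurons is the supremum of the loads at which, with probability tending to one as $N\to\infty$, some member has $\mathcal E\le\delta$. Both the weights and the decoder may depend on the patterns and labels.

We call the weights *diffuse* if $\max_i|\omega_i|\le b_N$, for an arbitrary fixed sequence with $N^{-1/3}\le b_N\to0$. This is the Gaussian regime of [2]. In this regime, noise reverses the dependence on duration.

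**Theorem 1.** *Let the weights be diffuse and let $m=K^{o(1)}$. As $K\to\infty$, the class of all spiking mechanisms with memory $m$ has capacity*

$$\alpha_c=(1+o(1))\,\frac{\chi_\sigma}{(1+\sigma^2)(1-2\delta)\ln K},\tag{3}$$

*where $\chi_\sigma>1$ is the unique solution of*

$$\frac{1+\ln\chi}{\chi}=\frac{\sigma^2}{1+\sigma^2}.\tag{4}$$

*The Tempotron with any prescribed nonzero kernel of length $m$ attains (3).*

The factor $\chi_\sigma$ comes from the freedom to choose when to fire. For $\sigma=1$ it is about $5.36$.

The collapse can be avoided by leaving the Gaussian regime, and the required synaptic amplitude has a sharp threshold.

**Theorem 2.** *Fix $B>0$, and consider the discrete Tempotron with*

$$\max_i|\omega_i|\le B\sqrt{2\ln\ln K}.\tag{5}$$

*If $B<\sigma$, then $\alpha_c\to0$ as $K\to\infty$. If $B>\sigma$, then $\liminf_{K\to\infty}\alpha_c>0$.*

The construction for $B>\sigma$ uses $O(K/\ln\ln K)$ strong synapses, a number independent of $N$. At small noise it is asymptotically optimal, even among decoders with unlimited memory. Write $H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$.

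**Theorem 3.** *For every $K$, the class of all weights and all decoders satisfies*

$$\alpha_c\le\alpha_{\max}:=\frac{\ln(1+\sigma^{-2})}{2\,[\ln2-H(\delta)]}.\tag{6}$$

*For every fixed $B>0$, the discrete Tempotron under (5) satisfies*

$$\lim_{\sigma\to0}\ \liminf_{K\to\infty}\ \alpha_c/\alpha_{\max}=1 .$$

The contrast between weak and strong synapses also arises from unreliable transmission. In that model, rescaling the weights cannot reduce the noise.

**Corollary.** *Remove the additive noise, and let each input spike be lost independently on each trial with probability $p_f\in(0,1)$. With diffuse weights, the discrete Tempotron has capacity (3), with $\sigma^2=p_f/(1-p_f)$. If a suitable number of synapses, depending only on $p_f$ and $\delta$, may be arbitrarily strong, then $\liminf_{K\to\infty}\alpha_c>0$.*

We now explain where these results come from. The proofs are completed in the Supplementary Material. Put $w=\omega/\sqrt K$, and let $X^\mu$ be the $K\times N$ matrix with entries $\sqrt K(n^\mu_{\ell i}-1/K)$. Then $|w|=1$ and $U^\mu=X^\mu w$.

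All the upper bounds follow from one inequality. It limits how differently a noisy neuron can respond to stored patterns and to new ones.

**Lemma 1.** *Fix $K$ and $\alpha,s,\lambda,\eta>0$. For a unit vector $w$ and a Borel function $f:\mathbb R^K\times\{\pm1\}\to[0,1]$, let*

$$\hat f=\frac1P\sum_\mu\mathbb E_\xi f(X^\mu w+s\xi,y^\mu),$$

*and let $\bar f$ be the corresponding mean for a new pattern and label. With probability tending to one, simultaneously for all $w$ and $f$,*

$$\lambda\hat f\le\ln\!\big(1+(e^\lambda-1)\bar f\big)+\frac{\ln(1+s^{-2})}{2\alpha}+\eta .\tag{7}$$

The proof trades noise in the input for noise in the weights and applies the PAC-Bayesian change of measure [7]. A related entropy bound for Gaussian data appears in [6].

To obtain (6), take $s=\sigma$ and let $f$ indicate a correct answer. Then $\bar f=1/2$, while success requires $\hat f\ge1-\delta$. Set $e^\lambda=(1-\delta)/\delta$ in (7) and let $\eta\to0$.

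For the other upper bounds we split the noise in two:

$$V=U+s\xi,\qquad W=V+\tau\xi',\qquad s^2+\tau^2=\sigma^2 .$$

Let $\pi(V)=\Pr(W\in D\mid V)$. Suppose that, for large $N$, every neuron in the class has a baseline $\bar\pi\in[0,1]$ such that a new pattern satisfies

$$\Pr\big(|\pi(V)-\bar\pi|>\epsilon\big)\le e^{-\lambda}.\tag{8}$$

Let $f$ indicate the event in (8). Lemma 1 gives $\lambda\hat f\le1+\ln(1+s^{-2})/(2\alpha)$. The firing probabilities of the stored patterns differ from $\bar\pi$ by at most $\epsilon+\hat f$ on average. A constant firing probability has error $1/2+o(1)$, so $\mathcal E\ge1/2-\epsilon-\hat f-o(1)$. Hence

$$\alpha_c\le\frac{\ln(1+s^{-2})}{(1-2\delta-2\epsilon)\lambda-2}\tag{9}$$

whenever the denominator is positive.

With diffuse weights, the bins in which a new pattern crosses threshold change from trial to trial. Almost all patterns then have the same firing probability, a form of noise sensitivity [8]. We prove (8) with $\lambda$ of order $\ln K$, and the best choice of $s$ gives (3). The matching construction selects one firing time in each stored target so that the selected input vectors are as aligned as possible.

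Strong synapses make the largest inputs reproducible. Let a group of afferents share a weight $b$, and call a bin a *gate* when a prescribed, rare number of their spikes coincide in it. Bins with one spike fewer are of order $\ln K$ times more numerous. Noise supplies the missing spike with probability about $e^{-b^2/2\sigma^2}$. These two factors balance at $b=\sigma\sqrt{2\ln\ln K}$. Above this amplitude, firing can be confined to a bounded expected number of gates, at which the weak synapses store the labels. This division of labor recalls the drivers and modulators of Sherman and Guillery [9] and the strong-sparse, weak-dense networks of [10].

In conclusion, no decoder of the summed input can sustain the divergence (1) at a fixed noise level. With diffuse weights the Tempotron is asymptotically optimal among short-memory mechanisms, yet its capacity vanishes for long stimuli. A vanishing fraction of strong synapses keeps it positive. These results do not contradict (1), which concerns $\sigma=0$. They are asymptotic and give no numerical estimate at physiological $K$. We have not treated continuous time, and the constant in Theorem 2 is specific to additive Gaussian noise. Whether a plausible learning rule can find the gated solutions remains open.

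## Supplementary Material

### A. Tools

We write $L=\ln K$. The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. "With high probability" refers to $N\to\infty$ with all other parameters fixed. We use the following standard facts.

**(T1)** A matrix with both dimensions proportional to $N$ and i.i.d. centered entries of a fixed law with finite fourth moment has operator norm $O(\sqrt N)$ with high probability [11]. This applies to the stack $X$ of the matrices $X^\mu$.

**(T2)** Consider a function of $P$ independent variables that changes by at most $1/P$ when one variable changes. Each of its tails at distance $x$ from the mean is at most $e^{-2Px^2}$. For a 1-Lipschitz function of a standard Gaussian vector the bound is $e^{-x^2/2}$ [12]. In particular, a load is achievable if the *mean* minimal error has $\limsup$ below $\delta$.

**(T3)** (Hypercontractivity [13].) Let the pairs $(V_\ell,W_\ell)$ be i.i.d. and jointly Gaussian with correlation $r$. For an event $E$ determined by $W$, and $d\ge2$,
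$$\mathbb E\big[\Pr(E\mid V)^d\big]\le\Pr(E)^{d/(1+r^2(d-1))}.$$

**(T4)** (Rosenthal [12].) For a sum $S$ of independent $Y_j\ge0$, and $d\ge2$,
$$\mathbb E|S-\mathbb ES|^d\le C_d\Big[\sum_j\mathbb EY_j^d+\Big(\sum_j\mathbb EY_j^2\Big)^{d/2}\Big].$$

**(T5)** (Berry–Esseen [14].) Consider a sum of independent terms with total variance $\Sigma^2$. Suppose each term is Gaussian, or lies within $b$ of its mean, or is a Poisson variable times a number of modulus at most $b$. Then its distribution function is within $b/\Sigma$ of the Gaussian one with the same mean and variance. Gaussian and Poisson terms are covered by splitting them into many independent pieces.

*Proof of Lemma 1.* First fix $f$. Put $\psi(t)=\ln(1+(e^\lambda-1)t)$. For $w'\in\mathbb R^N$ define
$$F(w')=\frac1P\sum_\mu f(X^\mu w',y^\mu),\qquad \Delta(w')=P\big[\lambda F(w')-\psi(\mathbb EF(w'))\big].$$
Since $e^{\lambda f}\le1+(e^\lambda-1)f$, we have $\mathbb Ee^{\Delta(w')}\le1$. Let $\Pi=\mathcal N(0,(1+s^2)\mathrm{Id}/N)$. By Markov's inequality, $\int e^\Delta d\Pi\le N$ with high probability. On that event, Jensen's inequality gives, for all unit $w$ and $Q=\mathcal N(w,s^2\mathrm{Id}/N)$,
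$$\int\Delta\,dQ\le \mathrm{KL}(Q\|\Pi)+\ln N=\frac N2\ln(1+s^{-2})+\ln N .$$

Under $Q$, the vector $X^\mu w'$ is Gaussian with mean $X^\mu w$ and covariance $s^2X^\mu X^{\mu\top}/N$. Let $d_\mu$ be the total variation distance of its law from $\mathcal N(X^\mu w,s^2\mathrm{Id})$. This distance does not depend on $w$, and $\mathbb Ed_\mu\to0$ by the law of large numbers. Hence, with high probability and uniformly in $w$,
$$\int F\,dQ=\hat f+o(1),\qquad \int\mathbb EF\,dQ=\bar f+o(1).$$
Concavity of $\psi$ now gives (7) for this $f$.

Both $\hat f$ and $\bar f$ depend on $f$ only through the functions $x\mapsto\mathbb Ef(x+s\xi,\pm1)$. These are bounded and $1/s$-Lipschitz, so on each ball $|x|\le R$ they have finite uniform nets of any mesh. By (T1), the fraction of stored patterns with $|X^\mu w|>R$ is $O(R^{-2})$, uniformly in $w$. The same bound holds for a new pattern. Since $\psi$ is Lipschitz, a large $R$ and a fine net extend (7) to all $f$. ∎

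The next lemma lets us carry out constructions with Gaussian inputs. It uses Lindeberg's method, as in [15].

**Lemma 2.** *Let $\phi_\mu:\mathbb R^K\to[0,1]$ have uniformly bounded derivatives up to order three. Let $G^\mu$ be independent standard Gaussian $K\times N$ matrices, and let the $\phi_\mu$ be independent of $X$ and $G$. Then*
$$\mathbb E\min_{\substack{|w|=1\\ \|w\|_\infty\le N^{-1/2}\ln N}}\frac1P\sum_\mu\phi_\mu(X^\mu w)=\mathbb E\min_{|w|=1}\frac1P\sum_\mu\phi_\mu(G^\mu w)+o(1).$$

*Proof.* Condition on the $\phi_\mu$. By rotation invariance, a minimizer on the right can be chosen uniformly distributed on the sphere. It satisfies the bound on $\|w\|_\infty$ with high probability, so we may impose that bound on both sides.

Let $\mathcal W$ be an $\eta$-net of the constrained set, of size at most $(3/\eta)^N$. By (T1), the quantity
$$-\frac1{\beta P}\ln\sum_{w\in\mathcal W}\exp\Big(-\beta\sum_\mu\phi_\mu(X^\mu w)\Big)$$
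approximates the minimum within $O(\eta+\beta^{-1}\ln(3/\eta))$ with high probability, and likewise for $G$. Its third derivative in any matrix entry is $O_\beta(P^{-1}N^{-3/2}\ln^3N)$. The entries of $X$ and $G$ share their first two moments. Replacing the $PKN$ entries one at a time therefore changes the mean by $O_\beta(N^{-1/2}\ln^3N)$. Let $N\to\infty$, then $\beta\to\infty$, then $\eta\to0$. ∎

We apply the lemma with $\phi_\mu$ equal to the error probability on pattern $\mu$. This is a Gaussian convolution of a bounded function, so it has the required derivatives. The weights on the left are diffuse for large $N$.

### B. Upper bound in Theorem 1

For diffuse weights and a new pattern, the $U_\ell$ are independent. By (T5) they converge in law to standard Gaussians, uniformly in $w$. After $s\xi$ is added, the convergence holds in total variation. It therefore suffices to treat Gaussian $U$, for which $V_\ell$ and $W_\ell$ have squared correlation $r^2=(1+s^2)/(1+\sigma^2)$.

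Fix $\epsilon>0$ and $0<a<r^{-2}-1$. We show that the left side of (8) is $o(K^{-a})$, uniformly in $A$. Define
$$e_d=\frac{(1-3\kappa)d}{1+r^2(d-1)}-1 .$$
Choose $\kappa>0$ small and then $d$ large, so that $e_2>0$, $e_d>a$ and $de_2/2>a$. Let $\gamma$ be the probability that one window of $W$ lies in $A$.

Suppose first that $\gamma>K^{\kappa-1}$. Disjoint windows give $\mathbb E(1-\pi)\le(1-\gamma)^{\lfloor K/m\rfloor}$, which decays faster than any power of $K$. Markov's inequality proves the claim with $\bar\pi=1$.

Now suppose that $\gamma\le K^{\kappa-1}$. Divide the decision times into consecutive blocks of length $\lceil K^{2\kappa}\rceil$, the last possibly shorter. Let $F_j$ be the event of firing at one of the first $m$ times of block $j$. Let $E_j$ be the event of firing at one of its other times. For large $K$ the $E_j$ depend on disjoint sets of bins, and so do the $F_j$. Each of these events has probability at most $2K^{3\kappa-1}$.

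Put $Y_j=\Pr(E_j\mid V)$, $S=\sum_jY_j$ and $S'=\sum_j\Pr(F_j\mid V)$. By (T3),
$$\sum_j\mathbb EY_j^d=O(K^{-e_d}),\qquad \sum_j\mathbb EY_j^2=O(K^{-e_2}),$$
and the same bounds hold for the terms of $S'$. With (T4), the $d$th moments of $\max_jY_j$, $|S-\mathbb ES|$ and $|S'-\mathbb ES'|$ are all $o(K^{-a})$. Also $\mathbb ES'=O(mK^{-\kappa})\to0$.

Given $V$, the $E_j$ are independent, so
$$0\le\pi-\Big[1-\prod_j(1-Y_j)\Big]\le S'.$$
The inequality $(1-x)e^x\ge1-x^2$ on $[0,1]$ gives
$$0\le e^{-S}-\prod_j(1-Y_j)\le e^{-S}\sum_jY_j^2\le\max_jY_j .$$
With $\bar\pi=1-e^{-\mathbb ES}$ we obtain $|\pi-\bar\pi|\le|S-\mathbb ES|+\max_jY_j+S'$. Markov's inequality proves the claim.

Apply (9) with $\lambda=aL$. Letting $\epsilon\to0$ and $a\uparrow r^{-2}-1$ gives
$$\limsup_{K\to\infty}\,(1-2\delta)L\,\alpha_c\le\frac{(1+s^2)\ln(1+s^{-2})}{\sigma^2-s^2}.$$
Take $s^2=1/(\chi_\sigma-1)$. Equation (4) says that $\sigma^2(\chi_\sigma-1)-1=(1+\sigma^2)\ln\chi_\sigma$. Hence $s<\sigma$, and the right side equals $\chi_\sigma/(1+\sigma^2)$. ∎

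### C. Lower bound in Theorem 1

Let $I(\chi)=(\chi-1-\ln\chi)/2$. The next lemma quantifies the benefit of choosing firing times. Its proof combines planting [16] with Frieze's use of concentration to amplify a small probability [17].

**Lemma 3.** *Fix $\chi>1$ and $\epsilon>0$, and let $k$ be sufficiently large. Put $p=\lceil NI(\chi)/\ln k\rceil$ and $h=\sqrt{\chi N/p}$. Let $g_{\mu\ell}$, for $\mu\le p$ and $\ell\le k$, be independent standard Gaussian vectors in $\mathbb R^N$. With high probability, some unit vector $w$ satisfies $\max_\ell w\cdot g_{\mu\ell}\ge(1-\epsilon)h$ for at least $(1-\epsilon)p$ indices $\mu$.*

*Proof.* Fix a small $\eta>0$. Taking $k$ large makes $p/N$ as small as needed in terms of $\eta$ and $\chi$. For $t\in[k]^p$, let $G_t$ be the matrix with rows $g_{\mu t_\mu}$. For nonempty $J\subset[p]$ put
$$S_{t,J}=|J|^{-1/2}\sum_{\mu\in J}g_{\mu t_\mu},\qquad S_t=S_{t,[p]} .$$

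Let $Q_t$ be the law obtained by adding one common, independent $\mathcal N(0,(\chi-1)\mathrm{Id}/p)$ vector to all rows of $G_t$. Under $Q_t$, the covariance of $S_{t,J}$ is $\chi_J\mathrm{Id}$, where $\chi_J=1+(\chi-1)|J|/p$. The likelihood ratio of the rows indexed by $J$ is
$$R_{t,J}=\chi_J^{-N/2}\exp\big[\tfrac12(1-\chi_J^{-1})|S_{t,J}|^2\big],\qquad R_{t,\emptyset}=1 .$$

A union bound over the $2^p$ subsets shows that, with high $Q_t$-probability, all the ratios $|S_{t,J}|^2/(N\chi_J)$ lie in $[1-\eta,1+\eta]$. On this event, convexity of $I$ and $I(1)=0$ give
$$\ln R_{t,J}\le NI(\chi_J)+N\eta\chi/2\le|J|\ln k+N\eta\chi/2 .$$

The uniform mixture $Q$ of the $Q_t$ has density $Z=k^{-p}\sum_{t'}R_{t',[p]}$. Suppose $t'$ agrees with $t$ exactly on $J$. Then, under $Q_t$, the conditional mean of $R_{t',[p]}$ given $G_t$ is $R_{t,J}$. There are at most $k^{p-|J|}$ such $t'$. On the event above, therefore,
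$$\mathbb E_{Q_t}[Z\mid G_t]\le\sum_Jk^{-|J|}R_{t,J}\le2^pe^{N\eta\chi/2}.$$
By Markov's inequality, the event
$$\Big\{Z\le e^{N\eta\chi},\ \ \max_t|S_t|^2\ge(1-\eta)\chi N\Big\}$$
has $Q$-probability at least $1/2$. Its probability under the original law is thus at least $e^{-N\eta\chi}/2$. Since $\max_t|S_t|$ is 1-Lipschitz, (T2) gives, with high probability,
$$\max_t|S_t|\ge(1-3\sqrt\eta)\sqrt{\chi N}.\tag{10}$$

It remains to show that this alignment is shared evenly among the patterns. For fixed $t$ and a unit vector $x\in\mathbb R^p$, the chi-square bound gives
$$\Pr\big(|G_t^\top x|^2>(1+\eta)\chi N\big)\le e^{-NI((1+\eta)\chi)} .$$
There are $k^p\le ke^{NI(\chi)}$ choices of $t$, and at most $(3/\eta)^p$ points in a suitable $\eta$-net for $x$. So with high probability
$$\max_t\|G_t\|^2\le(1+O(\eta))\chi N.\tag{11}$$

Choose $t$ attaining (10) and set $w=S_t/|S_t|$. By (10), the numbers $h_\mu=w\cdot g_{\mu t_\mu}$ have average at least $(1-3\sqrt\eta)h$. By (11), their average square is at most $(1+O(\eta))h^2$. Hence $p^{-1}\sum_\mu(h_\mu-h)^2=O(\sqrt\eta)h^2$, and the lemma follows for small $\eta$. ∎

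By Lemma 2 we may now take Gaussian inputs. Normalize the kernel so that $|u|=1$. Filtering $k=\lfloor K/m\rfloor$ disjoint windows gives $k$ independent standard Gaussian vectors per pattern, and $\ln k\sim L$.

Fix $1<\chi<\chi_\sigma$ and $0<\delta'<\delta$. By (4), $\chi/I(\chi)>2(1+\sigma^2)$. Choose $c^2$ strictly between these two numbers, and set
$$\theta=c\sqrt L,\qquad \alpha=\frac{2I(\chi)}{(1-2\delta')\ln k}.$$
Then $p/P\to1/2-\delta'$, so with high probability there are at least $p$ targets. Apply Lemma 3 to the first $p$ of them.

We have $h^2\sim\chi L/I(\chi)$. For small $\epsilon$, the $(1-\epsilon)p$ selected targets therefore exceed $\theta$ by a multiple of $\sqrt L$. They fire with probability tending to one as $K\to\infty$. The null patterns are independent of $w$, so each fires with probability at most $Ke^{-\theta^2/2(1+\sigma^2)}\to0$.

The mean error is at most $\delta'+\epsilon+o(1)$, which is below $\delta$ for small $\epsilon$. Finally let $\delta'\uparrow\delta$ and $\chi\uparrow\chi_\sigma$. Since $2I(\chi_\sigma)=\chi_\sigma/(1+\sigma^2)$, this proves (3). ∎

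### D. Theorem 2 below the critical amplitude

Choose $B<\tau<\sigma$ and put $b=B\sqrt{2\ln L}$. We show that for a new pattern $\operatorname{Var}\pi\to0$ as $K\to\infty$, uniformly in $N$, $\theta$ and the weights satisfying (5). Then (8) holds for any fixed $\epsilon$ and $\lambda$ once $K$ is large, and (9) gives $\alpha_c\to0$.

The bins are i.i.d., and we now write $V$ and $W$ for a single bin. Put $Y=\bar\Phi((\theta-V)/\tau)$ and $\gamma=\mathbb EY=\Pr(W>\theta)$. Since $\mathbb EY^2\le\gamma$,
$$\operatorname{Var}\pi=(1-2\gamma+\mathbb EY^2)^K-(1-\gamma)^{2K}\le K(1-\gamma)^{K-1}\,\mathbb EY^2 .$$
This tends to zero if $K\gamma\to0$ or $K\gamma\to\infty$. Passing to subsequences, we may assume that $\gamma$ is of order $1/K$. Then $\theta>0$ for large $K$, because the Gaussian noise and the bounded variance of $V$ keep $\Pr(W>0)$ away from zero.

For each $R>0$,
$$\mathbb EY^2\le\bar\Phi(R/\tau)\,\gamma+\Pr(V\ge\theta-R).$$
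It therefore suffices to prove, for fixed $R$, that
$$\Pr(V\ge\theta-R)=o(\gamma).\tag{12}$$

*Case 1: $\theta>L/\ln L$.* Gaussian and Poisson integration by parts give
$$\mathbb E[Vf(V)]=s^2\,\mathbb Ef'(V)+\frac1K\sum_i\omega_i\,\mathbb E\big[f(V+\omega_i)-f(V)\big].$$
Take $f(x)=(x-z)_+$ with $z=\theta-R-1$. The left side is at least $z\Pr(V\ge\theta-R)$. By (2) and (5), the right side is at most $(1+s^2)\Pr(V>z-b)$. Moreover,
$$\gamma\ge\Pr(V>z-b)\,\bar\Phi\big((b+R+1)/\tau\big).$$
Combining these bounds,
$$\frac{\Pr(V\ge\theta-R)}{\gamma}\le\frac{1+s^2}{z\,\bar\Phi((b+R+1)/\tau)}\le L^{-1+B^2/\tau^2+o(1)}\to0 .$$

*Case 2: $\theta\le L/\ln L$.* The cumulant generating function of $W$ is
$$\Lambda(\beta)=\frac{\sigma^2\beta^2}2+\frac1K\sum_i\big(e^{\beta\omega_i}-1-\beta\omega_i\big)\ge0 .$$
Choose $\beta>0$ with $\Lambda'(\beta)=\theta+21b$, and tilt the law by $e^{\beta W-\Lambda(\beta)}$. Under the tilted law, $W$ is still a Gaussian plus independent Poisson terms with jumps at most $b$. Since $\omega(e^{\beta\omega}-1)\ge0$, its variance satisfies
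$$\Sigma^2=\Lambda''(\beta)\le1+\sigma^2+b\Lambda'(\beta)\le L^2 .$$

We claim that $[\theta+b,\theta+41b]$ has tilted probability at least $1/L$. If $\Sigma\le10b$, Chebyshev's inequality gives at least $3/4$. Otherwise, (T5) applied within $10b$ of the mean gives at least $(20\varphi(1)-2)b/\Sigma\ge1/L$. Undoing the tilt,
$$\gamma\ge L^{-1}e^{\Lambda(\beta)-\beta(\theta+41b)} .$$
Since $\gamma=O(1/K)$ and $\Lambda\ge0$, this forces $\beta\ge(1-o(1))\ln L$. In particular $\beta/b\to\infty$.

Chernoff's bound gives $\Pr(V\ge\theta-R)\le e^{\Lambda(\beta)-\tau^2\beta^2/2-\beta(\theta-R)}$. Hence
$$\frac{\Pr(V\ge\theta-R)}\gamma\le L\exp\Big[-\frac{\tau^2\beta^2}2+\beta(41b+R)\Big]\to0 .$$
This proves (12) in both cases. ∎

### E. Gates, and the lower bounds in Theorems 2 and 3

Fix $v\in(0,1)$, $\bar k>0$ and $\theta_0\ge0$. In the *reduced problem*, each pattern consists of an independent Poisson($\bar k$) number of standard Gaussian vectors $g_\ell$. The neuron has a unit weight vector $w$, and it fires if
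$$\sqrt v\,w\cdot g_\ell+\sigma\xi_\ell>\theta_0\quad\text{for some }\ell .$$
This problem does not involve $K$.

**Lemma 4.** *Suppose that $v+\sigma^2<B^2$. Suppose also that at load $\alpha$ the mean minimal error of the reduced problem has $\limsup$ below $\delta$. Then the discrete Tempotron under (5) has $\alpha_c\ge\alpha$ for all large $K$.*

*Proof.* Put $b=B\sqrt{2\ln L}$, $\rho_0=(1-v)/b^2$ and $\nu_n(\rho)=Ke^{-\rho}\rho^n/n!$. Let $n$ be the least integer with $\nu_n(\rho_0)\le\bar k$. Then $n\sim L/\ln L$ and $n/\rho_0=O(L)$. Minimality of $n$ gives $\nu_n(\rho_0)>\bar k\rho_0/n$.

Multiplying $\rho_0$ by $1+L^{-1/2}$ multiplies $\nu_n$ by $\exp[(1+o(1))n/\sqrt L]$, which exceeds $n/\rho_0$. Hence $\nu_n(\rho_*)=\bar k$ for some $\rho_*\ge\rho_0$ with $\rho_*\sim\rho_0$. Set $M=\lceil K\rho_*\rceil$ and $\rho=M/K$. Rounding changes $\nu_n$ by a factor $1+O(nb^2/K)$, so $\nu_n(\rho)\to\bar k$.

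Give $M$ afferents the weight $b'=\sqrt{(1-v)/\rho}$. Note that $b'\le b$ and $b'\sim b$. Give the others the weights $\sqrt{Kv}\,w$, where $w\in\mathbb R^{N-M}$ is a unit vector as in Lemma 2. Then (2) and (5) hold for large $N$. Set $\theta=b'(n-\rho)+\theta_0$.

The number $C_\ell$ of spikes of the strong afferents in bin $\ell$ is Poisson($\rho$). Apply Lemma 2 to the other afferents, with $\phi_\mu$ depending on the label and on these counts. With Gaussian inputs, bin $\ell$ fires when
$$b'(C_\ell-n)+\sqrt v\,w\cdot g_\ell+\sigma\xi_\ell>\theta_0 .$$

The gates are the bins with $C_\ell=n$. Their number converges in total variation to Poisson($\bar k$). We can thus couple the gate vectors to an instance of the reduced problem so that each pattern agrees with probability $1-o(1)$. Choose $w$ optimal for that instance. Given the counts, it is independent of the vectors in the other bins.

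The expected number of bins with $C_\ell>n$ is $O(\rho/n)\to0$. The expected number with $C_\ell=n-j$ is at most $2\bar k(n/\rho)^j$. Each of the latter fires with probability at most $\exp[-j^2b'^2/2(v+\sigma^2)]$. For some constants $C$ and $c>0$, the probability of firing outside the gates is therefore at most
$$o(1)+2\bar k\sum_{j\ge1}(CL)^jL^{-(1+c)j^2}\to0 .$$
So the mean error exceeds that of the reduced problem by at most $o(1)$ as $K\to\infty$. ∎

*Proof of Theorem 2 for $B>\sigma$.* Choose $v\in(0,1)$ with $v+\sigma^2<B^2$. Choose $\bar k$ with $e^{-\bar k}<\delta/4$, and then $\theta_0$ with $\bar k\,\bar\Phi(\theta_0/\sqrt{v+\sigma^2})<\delta/4$.

In the reduced problem, let $S$ be the sum of the first vectors of the $p\le P$ nonempty targets, and put $w=S/|S|$. Given $S$, the projection of each summand on $w$ is Gaussian with mean $|S|/p$ and variance at most one. With high probability this mean is at least $(1-o(1))\alpha^{-1/2}$.

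For a small fixed $\alpha$, nonempty targets therefore fail with probability below $\delta/4$. Null patterns are independent of $w$ and fire with probability below $\delta/4$. The mean error is below $\delta/2$, and Lemma 4 applies. ∎

*Proof of the lower bound in Theorem 3.* Take $v=\min(B^2,1)/2$, so that $v+\sigma^2<B^2$ for small $\sigma$. Define $k$ and $z$ by
$$k=\big\lceil e^{\sigma^{-2}/\ln(1/\sigma)}\big\rceil,\qquad (1-\gamma)^k=\tfrac12,\qquad\gamma=\bar\Phi(z).$$
Then $\gamma\le1/k$. As $\sigma\to0$, we have $z\sim\sqrt{2\ln k}$, $\sigma z\to0$ and $\ln\ln k\sim\ln(1+\sigma^{-2})$. Set $\theta_0=\sqrt v\,z$, $\sigma'=\sigma/\sqrt v$ and $\bar k=k+k^{2/3}$.

Adding $\sigma'\xi$ moves a standard Gaussian across $z$ with probability at most
$$\mathbb E\big[\sigma'|\xi|\,\varphi(z)\,e^{z\sigma'|\xi|}\big]=O(\sigma'z/k)=o(1/k).\tag{13}$$

Generate each pattern as an initial segment of an infinite Gaussian sequence, and choose $w$ from the first $k$ terms of the sequences. A pattern has fewer than $k$ vectors with probability $o(1)$. By (13), its additional vectors cause firing with probability $O(k^{-1/3})$. It thus suffices to treat patterns $G^\mu$ with exactly $k$ rows.

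Fix $0<\delta'<\delta$ and $0<\eta<\delta-\delta'$, and put $c=\ln2-H(\delta')$. Let $F(x)=\operatorname{sign}(\max_\ell x_\ell-z)$, and define
$$R(w)=\prod_\mu\big[1+(1-2\delta')\,y^\mu F(G^\mu w)\big].$$
This is the density of the law in which the inputs are unchanged and each label disagrees with $F(G^\mu w)$ independently with probability $\delta'$. For small $\sigma$, (13) and the law of large numbers show that the event
$$\Omega_w=\big\{\ln R(w)\le P(c+\eta),\ \ \mathcal E(w)\le\delta'+\eta\big\}$$
has high probability under this law. Hence $Z=\int R(w)\mathbf 1_{\Omega_w}\,dw$ satisfies $\mathbb EZ\to1$, where $dw$ is the uniform probability measure on the sphere.

Let $w$ and $w'$ have overlap $q$. Let $\gamma_q$ be the probability that both projections of one row exceed $z$. For $q\ge0$, (T3) with $d=2$ and $r^2=q$ gives $\gamma_q\le\gamma^{2/(1+q)}$. Therefore
$$\mathbb E\big[F(Gw)F(Gw')\big]=4\big[(1-2\gamma+\gamma_q)^k-(1-\gamma)^{2k}\big]\le4k\gamma_q\le4k^{-(1-q)/2}.$$
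This is a quantitative form of the decorrelation found in [2]. For $q<0$ we have $\gamma_q\le\gamma^2$, and the correlation is nonpositive.

Put $q_0=1-(\ln k)^{\eta-1}$ and $\zeta=4\exp[-(\ln k)^\eta/2]$. For $q\le q_0$ we obtain $\mathbb E[R(w)R(w')]\le e^{P\zeta}$. For $q>q_0$ we use $R(w)\mathbf 1_{\Omega_w}\le e^{P(c+\eta)}$. Pairs of the second kind have measure at most $(1-q_0^2)^{(N-1)/2}$. Thus
$$\mathbb EZ^2\le e^{P\zeta}+e^{P(c+\eta)}\big[2(\ln k)^{\eta-1}\big]^{(N-1)/2}.$$

For small $\sigma$, the second term tends to zero at the load
$$\alpha=\frac{(1-2\eta)\ln\ln k}{2(c+\eta)} .$$
By Cauchy–Schwarz, $\Pr(Z>0)\ge e^{-P\zeta}/2$ for large $N$. On this event the minimal error is at most $\delta'+\eta$. By (T2), its mean is at most $\delta'+\eta+\sqrt{\zeta/2}+o(1)$.

Since $\zeta\to0$ as $\sigma\to0$, Lemma 4 applies for small $\sigma$. Letting $\sigma\to0$, then $\eta\to0$, then $\delta'\uparrow\delta$ completes the proof. ∎

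### F. Transmission failures

Let $\tilde n_{\ell i}$ count the surviving spikes. After an affine change of the threshold, the input is
$$W_\ell=\sum_i\omega_i\Big(\frac{\tilde n_{\ell i}}{1-p_f}-\frac1K\Big).$$
Given pattern $\mu$, the $W_\ell$ are independent. They have means $U^\mu_\ell$ and variances $\sigma^2a^\mu_\ell$, where $\sigma^2=p_f/(1-p_f)$ and $a^\mu_\ell=\sum_i\omega_i^2n^\mu_{\ell i}$. By (T1), uniformly over diffuse weights,
$$\sum_{\mu,\ell}(a^\mu_\ell-1)^2\le\frac{\|X\|^2}{K}\sum_i\omega_i^4=O(Nb_N^2)=o(N).$$
So $a^\mu_\ell=1+o(1)$ in every bin of all but a vanishing fraction of the patterns. By (T5), the error differs by $o(1)$ from the error under additive Gaussian noise. This holds uniformly in the threshold, even if the threshold depends on the pattern and the bin. The first claim of the Corollary now follows from Theorem 1.

For the second claim, choose $j$ with $p_f^{\,j}<\delta/4$. Choose an integer $k$ with $\Pr(\mathrm{Poisson}(k)<j)<\delta/4$, and then $\theta_0\ge0$ with $k\,\bar\Phi(\theta_0/\sqrt{1+\sigma^2})<\delta/4$.

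The overall scale of the weights is immaterial in this model. We may therefore let $N-k$ diffuse weights satisfy (2), and let each surviving spike of the other $k$ afferents add $L$ to the input. Set $\theta=L+\theta_0$. By the preceding approximation and Lemma 2, both the inputs and the noise of the diffuse afferents may be taken Gaussian.

Call a bin a gate if the stored pattern has a spike of a strong afferent in it. Two such spikes share a bin with probability $O(k^2/K)$. Let $w$ be the normalized sum of the first $j$ gate vectors of every target that has at least $j$ gates. As in the proof of Theorem 2, their projections on $w$ have conditional mean at least $(1-o(1))(j\alpha)^{-1/2}$ and variance at most one.

A target can fail only if it has too few gates, if all $j$ selected spikes are lost, or if the diffuse input is below $\theta_0$ at a selected gate. For a small fixed $\alpha$, the total probability is at most $3\delta/4+o(1)$. A null pattern is independent of $w$, so it fires with probability at most
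$$\delta/4+O(k^2/K)+Ke^{-L^2/2(1+\sigma^2)} .$$
The mean error is below $\delta$ for all large $K$, at a load independent of $K$. ∎
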